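# Long Tours in Small Space

Claude

*Autonomous unpublished manuscript*

## Abstract

*This paper studies the directed maximum-weight traveling-salesman problem when the graph is too large to store. The edges carry nonnegative weights and arrive as a stream, in arbitrary order. For every fixed ε > 0, we give a randomized polynomial-time algorithm that makes O(log n) passes and stores O(n log n) words while reading the stream. It then post-processes O(n) stored edges and, with high probability, returns a tour of weight at least 17/24 − ε ≈ 0.708 times optimal. The bound rises to 3/4 − ε if, for every two vertices, the weights of the two directions are equal or differ by a factor of at least 3. This case includes undirected graphs. Both bounds exceed the 38/63 and 5/7 that Kosaraju, Park, and Stein obtain with the whole graph in memory. The first also exceeds the later offline bounds of 2/3 and 7/10. The main tool is an approximation algorithm that certifies its guarantee with only O(n) numbers.*

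## 1 Introduction

In the *maximum-weight traveling-salesman problem* (Max TSP), we are given a complete directed graph on $n$ vertices with nonnegative edge weights $w$, and we seek a Hamiltonian cycle of largest weight. The problem arises in sequence assembly, where the vertices are strings and the weights are overlaps. There the vertices may fit in memory when the edges do not, so it is natural to ask how long a tour can be found in space close to $n$.

With the whole graph in memory, the problem has a long history. Fisher, Nemhauser, and Wolsey [10] obtained a ratio of 1/2. Kosaraju, Park, and Stein [12] improved this to 38/63 for directed graphs, and obtained 5/7 for undirected graphs. The directed bound then rose to 8/13 [4], 5/8 [13], and 2/3 [11, 16]. Paluch [15] gives 7/10 in a preprint, which she describes as a simpler and weaker version of an earlier, not fully detailed, manuscript announcing 3/4. For weights zero and one, 3/4 was obtained by Bläser [5] and by Paluch [14]. For undirected graphs, Serdyukov [17] obtained 3/4 and Dudycz et al. [7] obtained 4/5.

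Less is known in the *semi-streaming* model [9], where an algorithm makes a few passes over the edges and stores $n\,\mathrm{polylog}\,n$ words. An approximate maximum-weight matching gives a ratio of $1/2-\varepsilon$. For undirected graphs, Alipour, Farokhnejad, and Mömke [1] obtained $7/12-\varepsilon$; see [2] for further work in this model. We know of no earlier semi-streaming bound above 1/2 for weighted directed graphs.

We strengthen the theorems of [12] in both ratio and memory. For fixed $\varepsilon>0$, our randomized algorithm achieves $17/24-\varepsilon$ in directed graphs, with $O(\log n)$ passes and $O(n\log n)$ words. Alternatively, for any fixed $\eta>0$, it uses a constant number of passes and $O(n^{1+\eta}\log n)$ words. The memory bounds hold through the last pass. After that pass, one polynomial-time coloring step is applied to a graph with $O(n)$ edges.

Call an instance *separated* if, for every two vertices, the two weights between them are equal or the larger is at least three times the smaller. On separated instances the ratio is $3/4-\varepsilon$. These include undirected graphs, graphs whose positive edges form no 2-cycle, and any mixture of the two.

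The difficulty lies in 2-cycles. The usefulness of an edge depends on the weight of its reverse. In a stream the two may arrive far apart, and we cannot afford to pair them up. We therefore discount almost every edge by an amount that depends only on its own weight and on the dual solution of a matching problem. This yields an offline algorithm with a very short proof of its guarantee (Section 2). Any algorithm with such a proof can be run on a stream (Section 3).

Several ingredients come from earlier work. Splitting a cycle cover and a matching into two sets of paths is Serdyukov's idea [17]. We use the Path-Coloring Lemma of [12], proved by Bläser [4]. Our gadget uses the half-edges of Paluch, Elbassioni, and van Zuylen [16], placed on the pairs of a matching as in [14]. The sampling argument is Clarkson's reweighting method [6], in the form Assadi [3] uses for matchings. What we add is the discounting rule, the balancing of several matchings, the loss bound of Lemma 4, and the resulting certificate.

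## 2 Approximating the Longest Tour with a Short Certificate

In this section, $n\ge4$ is even, the weights are integers in $[0,U]$, and $K$ is a fixed positive integer. A *path system* is a set of vertex-disjoint directed paths. Any path system extends to a tour of at least the same weight.

We use Edmonds' theorem [8] in the following form. Given a weighted undirected graph, one can compute a maximum-weight matching $M$ and a function

$$c(xy)=y_x+y_y+\sum_{B\in\mathcal B:\;x,y\in B}z_B ,$$

defined on all pairs of nodes, in polynomial time and linear space. Here $\mathcal B$ is a laminar family and the dual variables are nonnegative. They are half-integral if the weights are integral. The function satisfies two conditions:

- $c$ is at least the weight on every edge;
- the sum of $c$ over any set of disjoint node pairs, whether edges or not, is at most the weight of $M$.

We call $c$ the *cover* of $M$.

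A *pair* is a set of two vertices. Its *heavy* edge has weight $a$ and its *light* edge has weight $\ell\le a$, with ties broken arbitrarily. For each pair, put

$$\delta=a-\ell,\qquad \rho=\max\{0,\ \min\{a-\ell,\ 3\ell-a\}\}.$$

Then $\rho\le\delta$ and $\rho\le\ell$, and hence $\rho\le a/2$. An instance is separated exactly when $\rho=0$ for every pair.

**Certifying Max TSP Algorithm**

**Step 1.** Compute $K$ matchings $M_1,\dots,M_K$ of pairs, discouraging the repeated use of pairs with large $\rho$.

**Step 2.** Extend each $M_j$ to a multigraph $G_j$ of degree at most three by solving a second matching problem with discounted weights. This also gives a number $V_j$.

**Step 3.** For the $j$ with the largest $V_j$, turn $G_j$ into two path systems of total weight at least $V_j$. Extend the heavier one to a tour.

We describe these steps in order and then construct the certificate.

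### 2.1 The matchings

Let

$$g(t)=\min\{1,\ \max\{0,\ 2t-\tfrac34\}\}.$$

If a pair lies in exactly $i$ of the matchings other than $M_j$, define its weight for the $j$th matching to be

$$\omega_j=a-\rho\,g(i/K).$$

Start with $K$ empty matchings. While some $M_j$ is not a maximum-weight matching for $\omega_j$, replace it by one that is.

To bound the number of replacements, let $k$ be the number of matchings containing a pair, and consider

$$\sum_{\text{pairs}}\ \sum_{i=0}^{k-1}\bigl(a-\rho\,g(i/K)\bigr).$$

A replacement increases this sum by exactly the gain in $\omega_j$-weight. The sum is a multiple of $1/(4K)$ and is at most $KnU/2$. Thus there are $O(K^2nU)$ replacements.

Let $c_j$ be the cover of the final $M_j$ under $\omega_j$. Call a pair, and each of its edges, *listed* if $k\ge1$. There are at most $Kn/2$ listed pairs. For every pair, write

$$m=k/K,\qquad \varphi=\rho\,g(m),\qquad \lambda=\max\{\delta/2,\ \varphi\}.$$

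A pair outside $M_j$ has $\omega_j=a-\varphi$. We will see that $\lambda$ bounds the loss caused by a 2-cycle on such a pair.

### 2.2 The multigraphs

We give every edge $e$ a discounted weight $s_j(e)$. For an unlisted edge, set

$$s_j(e)=\tfrac32w(e)-\tfrac12c_j(e), \tag{1}$$

where $c_j(e)$ is the cover value of its pair. This rule does not mention the reverse edge. Since $c_j\ge a$ on an unlisted pair, the two discounts $w-s_j$ are nonnegative, and they sum to at least $\delta/2=\lambda$.

For a listed pair, $s_j$ is given by the following table.

| | light edge | heavy edge |
|---|---|---|
| pair in $M_j$ | $\max\{0,\,2\ell-a\}$ | $a$ |
| pair not in $M_j$ | $\ell-p$ | $a-p'$ |

The discounts $p$ and $p'$ come from the next lemma. For a listed edge $e$, define

$$\tau(e)=\frac1K\sum_{j=1}^K s_j(e)+\frac a2+\Bigl(m-\frac12\Bigr)\varphi-\frac\rho K .$$

This will be the contribution of $e$ to our lower bound.

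**Lemma 1** For each listed pair, one can choose $p,p'\ge0$ with $p+p'=\lambda$ or $p=\ell$, so that both of its edges satisfy

$$\tau(e)\ge\Bigl(\frac{17}{12}-\frac1K\Bigr)w(e).$$

If $\rho=0$, both satisfy $\tau(e)\ge\frac32w(e)$.

**Proof** If $a=\ell$, take $p=p'=0$. If $a\ge3\ell$, take $p=\ell$ and $p'=0$. Then $\tau$ equals $3a/2$ on the heavy edge and $a/2\ge3\ell/2$ on the light edge. This settles the case $\rho=0$.

Now let $\ell<a<3\ell$, so that $\max\{0,2\ell-a\}=\ell-(\rho+\delta)/2$. Put

$$A=\frac\rho{12}+\frac{(1-m)\delta}2-\frac{m\rho}2+\Bigl(m-\frac12\Bigr)\varphi,\qquad B=\frac\rho6+\Bigl(m-\frac12\Bigr)\varphi .$$

Substituting the table into the definition of $\tau$ gives

$$\tau(\text{light})=\tfrac32\ell-\tfrac{\rho}{12}-\tfrac\rho K+A-(1-m)p,$$

$$\tau(\text{heavy})=\tfrac32a-\tfrac{\rho}{6}-\tfrac\rho K+B-(1-m)p'.$$

Since $\rho\le\ell$ and $\rho\le a/2$, it suffices to arrange that $(1-m)p\le A$ and $(1-m)p'\le B$. We check three inequalities, writing $g$ for $g(m)$.

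First, $A\ge0$. Since $\delta\ge\rho$,

$$A\ge\rho\left[\tfrac1{12}-(m-\tfrac12)(1-g)\right].$$

The product is positive only for $\frac12<m<\frac78$. There it equals $2(m-\frac12)(\frac78-m)\le\frac9{128}<\frac1{12}$.

Second, $B\ge0$. The term $(m-\frac12)g$ is negative only for $\frac38<m<\frac12$, and there it is at least $-\frac1{32}$.

Third, $A+B\ge(1-m)\lambda$. We have

$$A+B=(1-m)\frac\delta2+\rho(2m-1)\Bigl(g-\frac14\Bigr),\qquad \lambda\le\frac\delta2+\rho\max\Bigl\{0,\,g-\frac12\Bigr\}.$$

The product $(2m-1)(g-\frac14)$ is nonnegative, because the function $g$ is nondecreasing and equals $\frac14$ at $\frac12$. This proves the claim when $g\le\frac12$. When $g>\frac12$, we have $m>\frac58$ and $g-\frac12\le\frac23(g-\frac14)$, so

$$(1-m)(g-\tfrac12)\le\tfrac14(g-\tfrac14)\le(2m-1)(g-\tfrac14).$$

For $m<1$, we may therefore take $p=\min\{\lambda,\,A/(1-m)\}$ and $p'=\lambda-p$. For $m=1$, take $p=\lambda$ and $p'=0$. ■

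Fix $j$. A *gadget pair* is a pair of $M_j$ with $a<2\ell$. We build an undirected graph $N_j$ with two nodes $v^+$ and $v^-$ for each vertex $v$.

Every edge $(x,y)$ that has $s_j(x,y)>0$ and is not on a gadget pair gives an edge $x^+y^-$ of weight $s_j(x,y)$. A gadget pair with light edge $(u,v)$ gives two more nodes $u^*,v^*$ and five edges:

- $u^*v^*$, of weight $2a$;
- $u^*u^+$ and $v^*v^-$, each of weight $a+(2\ell-a)/2$;
- $u^*u^-$ and $v^*v^+$, each of weight $a+a/2$.

Compute a maximum-weight matching of $N_j$ and its cover $d_j$. Let $X_j$ be the weight of this matching, less $2a$ for each gadget pair. Both $u^*$ and $v^*$ are matched. Otherwise they would meet at most one matching edge, of weight at most $3a/2$, and using $u^*v^*$ instead would be better.

The multigraph $G_j$ is read off from this matching. On a pair outside $M_j$, it contains $(x,y)$ whenever $x^+y^-$ is matched. We call these edges *ordinary*.

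On a pair of $M_j$ without a gadget, $G_j$ contains the heavy edge. It contains a second copy if the corresponding edge of $N_j$ is matched.

On a gadget pair, $G_j$ is as follows.

| partners of $u^*,v^*$ | edges of $G_j$ | contribution to $X_j$ |
|---|---|---|
| each other | one heavy edge | $0$ |
| $u^+,v^-$ | two light edges | $2\ell-a$ |
| $u^-,v^+$ | two heavy edges | $a$ |
| $u^+,v^+$ or $u^-,v^-$ | one edge of each kind | $\ell$ |

In each row, the edges weigh $a$ more than the contribution. Setting

$$V_j=X_j+\sum_{\text{pairs of }M_j}a,$$

we obtain

$$w(G_j)=V_j+\sum_{e\text{ ordinary}}\bigl(w(e)-s_j(e)\bigr). \tag{2}$$

Call a loopless directed multigraph *admissible* if every vertex has indegree and outdegree at most two and total degree at most three, and no pair carries more than two edges. The multigraph $G_j$ is admissible. Indeed, a vertex has at most one ordinary edge in each direction. If its pair in $M_j$ carries two edges, then one of its two nodes is occupied, and the ordinary edge at the other node respects the degree bounds.

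### 2.3 The path systems

A *path coloring* colors the edges red and blue so that each color class is a path system.

**Lemma 2 (Path-Coloring Lemma [12, 4])** An admissible graph without parallel edges or 2-cycles has a path coloring, and one can be found in polynomial time.

In an admissible multigraph, each vertex of a 2-cycle meets at most one other edge. Call the 2-cycle *through* if one such edge enters it and another leaves it. The following extension is similar to one used in [13].

**Lemma 3** An admissible multigraph without through 2-cycles has a path coloring, and one can be found in polynomial time.

**Proof** Consider a 2-cycle on $u$ and $v$. By symmetry, suppose no edge leaves it. Contract it to a sink, which has indegree at most two. This preserves the hypotheses.

In a path coloring of the contracted graph, the edges entering the sink have different colors. Say the edge into $u$, if any, is red, and the edge into $v$, if any, is blue. Color $(u,v)$ red and $(v,u)$ blue. This creates neither a conflict nor a monochromatic cycle. We may thus assume that there are no 2-cycles.

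Now subdivide one edge from every two parallel edges, and apply Lemma 2. Both halves of a subdivided edge differ in color from the parallel edge. They therefore have the same color, and the subdivision can be undone. ■

Through 2-cycles can make a path coloring impossible. The next lemma shows that our discounts pay for them.

**Lemma 4** From $G_j$ and the weights on its pairs, one can find in polynomial time two path systems of total weight at least $V_j$.

**Proof** A 2-cycle on a gadget pair occupies $u^+$ and $v^+$, or $u^-$ and $v^-$, so it is not through. Hence every through 2-cycle consists of two ordinary edges. Both have positive discounted weight, so by (1) and Lemma 1 their discounts sum to at least $\lambda$. All discounts on ordinary edges are nonnegative. By (2), it suffices to lose at most $\lambda$ from $w(G_j)$ for each through 2-cycle.

The edges entering and leaving a through 2-cycle are single heavy edges on pairs of $M_j$. Call them *links*. They join the through 2-cycles into maximal *chains*, each open or closed. An open chain is a path

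$$x\to u_1\to v_1\to u_2\to\cdots\to v_r\to y,$$

together with the *backward* edges $(v_i,u_i)$. Its ends $x$ and $y$ lie on no through 2-cycle. A closed chain is a directed cycle of the same form, with $r\ge2$, and is a component of $G_j$.

Since $M_j$ is a matching, we have $x\ne y$, and different chains are vertex-disjoint. Let $\Delta$ be the sum of $\delta$ over the 2-cycles of a chain. Replacing all its backward edges by second copies of the forward edges $(u_i,v_i)$ loses at most $\Delta$.

*Closed chains with $r=2$.* Take two copies of the 4-cycle. Omit $(u_1,v_1)$ from one and $(u_2,v_2)$ from the other. In effect, the two backward edges are replaced by extra copies of the links.

Let $t_1,t_2$ be the weights of the links. Exchanging their pairs for $\{u_1,v_1\}$ and $\{u_2,v_2\}$ cannot increase $\omega_j(M_j)$. Thus

$$(a_1-\varphi_1)+(a_2-\varphi_2)\le t_1+t_2 ,$$

and the loss is at most $\varphi_1+\varphi_2$.

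*Closed chains with $r\ge3$.* Choose a link, of weight $t$. If $t\le\Delta/2$, delete it. The rest of the cycle is one path system and the backward edges are the other.

If $t>\Delta/2$, take two copies of the cycle. Omit a second link from one copy and a third link from the other. Every forward edge and the chosen link now appear twice, and every link appears at least once. The loss is at most $\Delta-t<\Delta/2$.

*Open chains.* To *suppress* a chain is to replace it by one edge $(x,y)$. A path coloring lifts back without loss: give the path the color of $(x,y)$, and give the backward edges the other color.

All edges at $x$ and $y$ other than the links are ordinary. If $(y,x)$ is present, then $(x,y)$ is absent, since together they would form a through 2-cycle. We treat each open chain in one of three ways.

1. If $(y,x)$ is absent, suppress the chain.
2. If $(y,x)$ is present with weight $t\le\Delta/2$, delete it and suppress the chain.
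3. If $(y,x)$ is present with weight $t>\Delta/2$, replace the chain by a second copy of $(y,x)$.

With the closed chains removed, the resulting multigraph is admissible. No 2-cycle has been created, and none has become through. Color it using Lemma 3.

Cases 1 and 2 lose at most $\Delta/2$. In Case 3, let $Z$ be the cycle formed by the chain's path and $(y,x)$. At most two edges join $Z$ to the rest of the graph, one entering $y$ and one leaving $x$.

Suppose those that exist all have the same color, say red. Color $(y,x)$ and the backward edges red, and color the path blue. The only monochromatic connection between outside edges is through the red $(y,x)$, which was already present in the reduced graph. The coloring remains valid and nothing is lost.

Otherwise, say a red edge enters $y$ and a blue edge leaves $x$. Use $Z-(v_r,y)$ as a red path and $Z-(x,u_1)$ as a blue path. No red edge leaves $Z$ and no blue edge enters it, so no cycle is created. The edge $(y,x)$ and all forward edges appear twice, and every link appears at least once. The loss is at most $\Delta-t<\Delta/2$.

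In all cases, a chain loses at most the sum of $\lambda=\max\{\delta/2,\varphi\}$ over its 2-cycles. ■

### 2.4 The certificate

Define a weight function $\bar w$ on all edges of the complete graph by

$$\bar w(x,y)=\begin{cases}w(x,y)&\text{if $(x,y)$ is listed,}\\[4pt] \dfrac{2}{3K}\displaystyle\sum_{j=1}^K\Bigl(\tfrac12c_j(xy)+d_j(x^+y^-)\Bigr)&\text{otherwise.}\end{cases}$$

Let $V=\frac12\max_jV_j$. Let $\alpha=3/4$ if the instance is separated, and $\alpha=\frac{17}{24}-\frac1{2K}$ otherwise.

**Lemma 5** We have $\bar w\ge w$, and $\alpha\,\bar w(T)\le V$ for every tour $T$.

**Proof** For an unlisted edge, $d_j(x^+y^-)\ge s_j(x,y)$. This is the covering condition if $s_j(x,y)>0$, and it follows from nonnegativity otherwise. Together with (1), it gives $\bar w\ge w$.

Fix a tour $T$. Let $T_1$ be the set of its listed edges and $T_0$ the set of its other edges. Since $T$ uses each pair at most once, it determines disjoint node pairs in $N_j$ as follows:

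- for an edge $(x,y)$ of $T$ not on a gadget pair, take $x^+y^-$;
- for an edge of $T$ on a gadget pair, take the corresponding two edges of the gadget;
- for every gadget pair unused by $T$, take $u^*v^*$.

Applying the cover $d_j$ to these node pairs gives

$$X_j\ge\sum_{e\in T_1}s_j(e)+\sum_{(x,y)\in T_0}d_j(x^+y^-). \tag{3}$$

Since $n$ is even, $T$ is the union of two matchings. Hence

$$\omega_j(M_j)\ge\frac12\sum_{e\in T}c_j(e)\ge\frac12\sum_{e\in T_1}\omega_j(e)+\frac12\sum_{e\in T_0}c_j(e). \tag{4}$$

For a listed pair, put $\psi=\rho\,g(m-1/K)$, so that $\psi\ge\varphi-2\rho/K$. This pair has $\omega_j=a-\psi$ in the fraction $m$ of the matchings that contain it, and $\omega_j=a-\varphi$ in the rest. Consequently,

$$\frac1K\sum_jV_j=\frac1K\sum_j\bigl(X_j+\omega_j(M_j)\bigr)+\sum_{\text{listed pairs}}m\psi .$$

Substitute (3) and (4), and drop the nonnegative terms $m\psi$ of the pairs unused by $T$. Each $e\in T_0$ contributes exactly $\frac32\bar w(e)$. Each $e\in T_1$ contributes

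$$\frac1K\sum_js_j(e)+\frac{a-m\psi-(1-m)\varphi}2+m\psi\ \ge\ \tau(e).$$

By Lemma 1, $\tau(e)\ge2\alpha w(e)=2\alpha\bar w(e)$. Thus $2V\ge\frac1K\sum_jV_j\ge2\alpha\bar w(T)$. ■

The function $\bar w$ is determined by the listed pairs, their weights, and $2K$ covers. Each cover lives on at most $3n$ nodes and has a laminar family, so it has $O(n)$ dual variables. These are $O(nU)$ in size and have a common denominator depending only on $K$. Only edges of positive weight are needed to build the matching problems. Lemmas 4 and 5 therefore give the following theorem.

**Theorem 1** Let $n\ge4$ be even, let the weights be integers in $[0,U]$, and let $E$ be the number of edges of positive weight. For fixed $K$, in time polynomial in $n$ and $U$ and in $O_K(n+E)$ words of space, one can compute a number $V$, a function $\bar w\ge w$, and a multigraph with $O(n)$ edges such that:

1. every tour $T$ satisfies $\alpha\bar w(T)\le V$, where $\alpha=\frac{17}{24}-\frac1{2K}$, or $\alpha=\frac34$ if the instance is separated;
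2. $\bar w$ has a description of $O_K(n\log(nU))$ bits, from which it can be evaluated efficiently;
3. a tour of weight at least $V$ can be computed in polynomial time from the multigraph and the weights on its pairs. ■

## 3 Approximating the Longest Tour in a Stream

Each pass presents every edge of positive weight once, in arbitrary order. We assume that a weight fits in a word. Fix $0<\varepsilon<1$ and put $K=\lceil1/\varepsilon\rceil$. We may assume that $n$ exceeds any constant depending on $\varepsilon$, since smaller instances can be stored and solved exactly.

If $n$ is odd, add a vertex whose edges have weight zero. The optimum falls by at most a $1/n$ fraction, and the vertex can later be removed from a tour without loss.

Next, use one pass to find the largest weight $w_{\max}$. If no weight is positive, any tour is optimal. Otherwise, from now on read each weight $w$ as $\lfloor nw/(\varepsilon w_{\max})\rfloor$. This costs any tour at most $\varepsilon w_{\max}$ in the original units, which is at most an $\varepsilon$ fraction of the optimum. It also preserves separation, because $\lfloor3t\rfloor\ge3\lfloor t\rfloor$.

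We may now take $U=\lceil n/\varepsilon\rceil$. By Theorem 1, all possible certificates lie in a fixed family $\mathcal W$ with $\ln|\mathcal W|=O_\varepsilon(n\log n)$. An edge $e$ *violates* a certificate $\bar w$ if $w(e)>\bar w(e)$.

For an integer parameter $b$ with $3\le b\le n$, set

$$r=\left\lceil\frac{4\log_bn}{\varepsilon}\right\rceil,\qquad R=\frac{2b}{\varepsilon}\bigl(\ln|\mathcal W|+3\ln n\bigr).$$

**Streaming Max TSP Algorithm**

Repeat Steps 1–3 for $r$ rounds. In each round, let $q(e)=b^i$, where $i$ is the number of earlier certificates that $e$ violates. This value can be computed when $e$ arrives.

**Step 1.** In one pass, compute $Q=\sum_eq(e)$.

**Step 2.** In another pass, sample each edge independently with probability $\min\{1,Rq(e)/Q\}$. Abort if more than $2R$ edges are sampled.

**Step 3.** Apply Theorem 1 to the sample, giving all other edges weight zero. Store the certificate, keep the multigraph if its $V$ is the best so far, and discard the sample.

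**Step 4.** After the last round, compute a tour from the multigraph that was kept.

A sample of a separated instance is separated, so the same $\alpha$ applies in every round. We first show that each certificate is violated by few edges.

**Lemma 6** With probability at least $1-1/n$, no round aborts, and in every round the edges violating the new certificate have total $q$-value at most $\varepsilon Q/(2b)$.

**Proof** Condition on the earlier rounds. Fix $\bar w\in\mathcal W$ whose violating edges have total $q$-value above $\varepsilon Q/(2b)$. The probability that none of them is sampled is at most

$$e^{-\varepsilon R/(2b)}=\frac1{|\mathcal W|\,n^3}.$$

So, except with probability $n^{-3}$, every such $\bar w$ is violated by a sampled edge. No sampled edge violates the certificate computed in Step 3, so that certificate is not of this kind.

The expected sample size is at most $R$. By a Chernoff bound, the round aborts with probability at most $e^{-R/3}\le n^{-3}$. A union bound over the $r=O(\varepsilon^{-1}\log n)$ rounds completes the proof. ■

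Let $T^*$ be an optimal tour.

**Lemma 7** In the event of Lemma 6, the certificate of some round satisfies $\bar w(T^*)\ge(1-\varepsilon)w(T^*)$.

**Proof** Suppose not. Certificates are nonnegative, so in every round the violating edges of $T^*$ weigh more than $\varepsilon w(T^*)$. By averaging, some positive-weight edge of $T^*$ violates more than $\varepsilon r$ certificates. Its final $q$-value exceeds $b^{\varepsilon r}$.

Initially $Q\le n^2$, and each round multiplies $Q$ by at most

$$1+\frac{(b-1)\varepsilon}{2b}\le e^{\varepsilon/2}.$$

Hence $b^{\varepsilon r}<n^2e^{\varepsilon r/2}$. Since $b\ge3$, we have $\ln b-\frac12\ge\frac12\ln b$. It follows that $r<4\varepsilon^{-1}\log_bn$, a contradiction. ■

In the round given by Lemma 7, Theorem 1 yields

$$V\ge\alpha\,\bar w(T^*)\ge\alpha(1-\varepsilon)\,w(T^*).$$

Here it matters that the certificate bounds *every* tour, including tours made of edges that were never sampled. The tour found in Step 4 weighs at least $V$, since restoring unsampled weights cannot hurt it.

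The algorithm stores $O(R)$ sampled edges, $r$ certificates of $O_\varepsilon(n)$ words each, and the working space of Theorem 1. The numbers $q(e)$ and $Q$ have $O_\varepsilon(\log n)$ bits. Rescaling $\varepsilon$ to absorb the losses from parity, rounding, and the term $1/(2K)$, we obtain the main result.

**Theorem 2** Fix $\varepsilon>0$, and let $b$ be an integer with $3\le b\le n$. There is a randomized polynomial-time algorithm for the directed Max TSP with nonnegative weights that makes $O(\varepsilon^{-1}\log_bn)$ passes over an arbitrarily ordered edge stream. It uses $O_\varepsilon(bn\log n)$ words through its last pass, and then post-processes $O(n)$ stored edges. With probability at least $1-1/n$, it returns a tour of weight at least $\frac{17}{24}-\varepsilon$ times optimal. On separated instances, including undirected ones, the ratio is $\frac34-\varepsilon$. ■

Taking $b=3$ gives the semi-streaming bound. Taking $b=\lceil n^\eta\rceil$, for fixed $0<\eta\le1$, gives a constant number of passes.

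## 4 Concluding Remarks

We do not reach 3/4 for general directed graphs. The whole gap between 17/24 and 3/4 comes from listed pairs whose two weights have a ratio strictly between 1 and 3. For undirected graphs, our streaming bound is below the offline 4/5 of [7].

Section 3 uses nothing about the offline algorithm beyond the statement of Theorem 1. A better ratio with an equally short certificate, computed in comparable space, would therefore carry over to streams at once. We leave open whether a constant number of passes suffices in $n\,\mathrm{polylog}\,n$ space, and whether randomness can be avoided.
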